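# Weighted Convex Clustering in Nearly Linear Time: Stability, Exact Recovery and Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery theorems for convex clustering describe the exact minimizer, whereas algorithms return approximations, and a nearly optimal point need not reveal the clusters. We close this gap for the Euclidean model with arbitrary weights. Consider $n$ points in $\mathbb R^d$ and $m$ nonzero weights. We give an algorithm that uses $\tilde O(m+nd/\varepsilon^2)$ operations and computes, to any prescribed precision, the minimizer for data that differ from the input by at most $\varepsilon$ in the dual norm of the fusion penalty. The precision and the tuning parameter enter the bound only through logarithms, and nothing is assumed about the graph. Every partition that survives such perturbations is therefore found exactly, in time nearly linear in the size of the input. We show that this covers the interior of the perfect recovery range of Sun, Toh and Yuan. If the partition only survives changes of the weights by factors $1\pm\varepsilon$, it is found in $\tilde O(m^{1+o(1)}d/\varepsilon^2)$ operations. Finally, for stable and well-conditioned instances, we compute the unperturbed minimizer to high accuracy in nearly linear time, together with a certificate that the clusters are correct.

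## 1. Introduction

Convex clustering (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011) replaces the combinatorial search of K-means by a strongly convex problem. Given data $A=[a_1,\dots,a_n]\in\mathbb R^{d\times n}$, weights $w_{ij}=w_{ji}\ge0$ and a parameter $\gamma>0$, one solves

$$
\min_{X\in\mathbb R^{d\times n}}\ F_A(X):=\frac12\sum_{i=1}^n\|x_i-a_i\|^2+\gamma\sum_{i<j}w_{ij}\|x_i-x_j\|. \tag{1}
$$

Here $\|\cdot\|$ is the Euclidean or Frobenius norm. The clusters are read from the equalities $x_i^*=x_j^*$ satisfied by the minimizer.

Sun, Toh and Yuan (2018) gave the first perfect recovery guarantee for general weights. They also designed a semismooth Newton augmented Lagrangian method, SSNAL. In their experiments its cost grew about linearly with the size of the problem and depended little on $\gamma$. This suggests that, whenever the model has a clear answer, that answer can be computed in about the time needed to read the input.

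Existing theory does not show this. The convergence results for SSNAL are asymptotic, and the known worst-case bounds for solving (1) to high accuracy are far from linear. Approximating the optimal value within a factor $1+\varepsilon$ does not help: it controls an average over the points, and says nothing about whether a given pair is fused.

Our approach is to move the error from the output to the input. We compute the minimizer of a nearby instance so precisely that its equalities can be read off. Let $m$ be the number of pairs with $w_{ij}>0$. Our contributions are as follows.

1. For every instance, $\tilde O(m+nd/\varepsilon^2)$ operations suffice to compute, to any precision, the minimizer for data within $\varepsilon$ of $A$ in the dual norm of the penalty (Theorem 10). For comparison, a direct evaluation of $F_A$ costs $md$ operations. With $\tilde O(m^{1+o(1)}d/\varepsilon^2)$ operations, the data can be left intact and only the weights changed, each by a factor $1\pm\varepsilon$ (Theorem 11).

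2. Every partition that is stable under these perturbations is recovered exactly within the same bounds, and all stable partitions on the clustering path can be listed (Theorem 12 and Corollary 13). The conditions of Sun, Toh and Yuan imply stability with an explicit margin (Theorem 7).

3. If the partition is also well conditioned, the minimizer of (1) itself and a certificate for its clusters are obtained in time nearly linear in $md$, for any number of clusters. The margin need not be known in advance (Theorem 15).

Section 2 discusses related work and Section 3 fixes notation. Section 4 treats stability, Section 5 the algorithms, and Section 6 exact recovery and certification.

## 2. Related Work on Running Time Guarantees

Besides SSNAL, methods for (1) include ADMM and AMA (Chi and Lange, 2015) and, for uniform weights, a stochastic splitting method (Panahi et al., 2017). Chin et al. (2013) approximate the optimal value within $1+\varepsilon$ in $\tilde O(dm^{4/3}\varepsilon^{-8/3})$ time. For $d=1$, the dual of (1) is a convex flow problem, which can be solved to high accuracy in almost linear time (Chen et al., 2022). For $d\ge2$, the Newton systems involve multicommodity Laplacians, a class that Kyng and Zhang (2017) showed to be as hard as general linear systems.

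The closest work on identifying clusters is that of Jiang and Vavasis (2020). For unit and multiplicative weights, they give a certificate and prove that a path-following method eventually produces it, unless $\gamma$ is a fusion value. Their argument uses the agglomerative structure of those weights, which general weights lack. To our knowledge, no nearly linear bound for finding the exact partition was known for general weights and $d\ge2$.

We use several ideas from elsewhere.

- Exponential penalties on a small family of cuts come from Sherman (2013) and Kelner et al. (2014). See also Sherman (2017) for multicommodity flow.
- The fair cuts of Li et al. (2023) replace approximate optimality by an edgewise condition for scalar flows. Theorem 10 can be viewed as a vector-valued, proximal counterpart. Points close to approximately stationary points were studied by Davis and Drusvyatskiy (2018).
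- Our potential function is in the spirit of Nesterov (2005), and our notion of stability follows Bilu and Linial (2012).
- Our subproblem solver combines box-constrained Newton steps (Cohen et al., 2017), random Hadamard transforms (Ailon and Chazelle, 2009) and dynamic programming on trees (Kolmogorov et al., 2016).
- Theorem 11 is close in method to Chen and Ye (2024), who reduce smooth multicommodity problems to scalar flows.

## 3. Preliminaries and Notation

Let $\mathcal E$ be the set of pairs with $w_{ij}>0$. Components of this graph can be treated separately, so we assume that it is connected and $n\ge2$. For $e=(i,j)\in\mathcal E$, write $c_e=\gamma w_e$ and $x_e=x_i-x_j$. Put

$$
\mathcal BX=[x_e]_{e\in\mathcal E},\qquad p(X)=\sum_ec_e\|x_e\|,\qquad \Omega=\{Z\in\mathbb R^{d\times m}:\|z_e\|\le c_e\ \ \forall e\}.
$$

With the convention $z_{ji}=-z_{ij}$, the adjoint of $\mathcal B$ is $(\mathcal B^*Z)_i=\sum_jz_{ij}$. For $Z\in\Omega$, define

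$$
\operatorname{gap}(X,Z)=p(X)-\langle Z,\mathcal BX\rangle\ge0 .
$$

Let $X^*(A)$ denote the minimizer of (1). As a proximal map, it is nonexpansive in $A$. The same holds for the minimizer of $F_A$ over a fixed subspace.

The *partition of $X$* consists of the connected components of the edges with $x_e=0$. This agrees with the usual rule unless two nonadjacent clusters happen to have the same centroid. Edges within a cluster are *inner* edges, and the others are *cut* edges.

Let $\mathcal X_0=\{X:\sum_ix_i=0\}$. After translating the data and rescaling $(A,\gamma)$, we assume $A\in\mathcal X_0$ and $\|A\|=1$. Choose $U\ge1$ with $1/U\le c_e\le U$ for all $e$. Throughout, $\varepsilon,\delta\in(0,1/2]$ and

$$
\lambda=\log\frac{8ndU}{\varepsilon\delta}.
$$

We count operations on real numbers, including square roots and exponentials. The notation $\tilde O$ hides fixed powers of $\lambda$, and of $\log(2+1/\sigma)$ and $\log(2\kappa)$ when the parameters $\sigma,\kappa$ of Section 4 are present. "With high probability" means with probability $1-O(1/n)$.

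**Lemma 1.**
*(a) $X=X^*(A)$ if and only if $A-X=\mathcal B^*Z$ for some $Z\in\Omega$ with $\operatorname{gap}(X,Z)=0$.*

*(b) For all $X,Y$ and all $Z\in\Omega$,*
$$\|Y-X^*(X+\mathcal B^*Z)\|^2\le\|Y-X\|^2+2\operatorname{gap}(Y,Z).$$

**Proof.** Part (a) is the optimality condition. For (b), put $A'=X+\mathcal B^*Z$. Up to an additive constant, $F_{A'}(Y)$ equals the nonnegative function $\frac12\|Y-X\|^2+\operatorname{gap}(Y,Z)$. The claim follows from strong convexity. ∎

The dual norm of the penalty on $\mathcal X_0$ is

$$
\|\Delta\|_*=\min\{s\ge0:\Delta\in s\,\mathcal B^*\Omega\}=\sup\{\langle\Delta,X\rangle:p(X)\le1\}.
$$

By Lemma 1(a), $X^*(\Delta)=0$ if and only if $\|\Delta\|_*\le1$. Thus $\|\Delta\|_*\le\varepsilon$ means that the model with parameter $\varepsilon\gamma$ would fuse the columns of $\Delta$ into one cluster. We also have

$$
\frac{\|\Delta\|}{2mU}\le\|\Delta\|_*\le U\sum_i\|\Delta_i\|, \tag{2}
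$$

where the upper bound comes from routing $\Delta$ along a spanning tree.

**Definition 2.** An *$\varepsilon$-solution* is a matrix $X^*(A+\Delta)$ with $\Delta\in\mathcal X_0$ and $\|\Delta\|_*\le\varepsilon$. A *reweighted $\varepsilon$-solution* is the minimizer of (1) for the data $A$ and weights $w'$ with $|w'_{ij}-w_{ij}|\le\varepsilon w_{ij}$.

Every reweighted $\varepsilon$-solution is an $\varepsilon$-solution. Indeed, let $Z'$ be its multiplier in Lemma 1(a), put $z_e=(w_e/w_e')z_e'$, and take $\Delta=\mathcal B^*(Z-Z')$.

For a nonempty proper subset $S$ of the vertices, let $\partial S$ be the set of edges leaving it, and put

$$
c(\partial S)=\sum_{e\in\partial S}c_e,\qquad R_SX=\frac1{c(\partial S)}\sum_{i\in S}x_i .
$$

A family of sets is *laminar* if any two members are nested or disjoint. We use the following result on congestion approximators.

**Theorem 3** (Räcke et al., 2014; Peng, 2016; Li et al., 2025). *In $m\operatorname{polylog}(nU)$ time one can compute, with high probability, a laminar family $\mathcal S$ of nonempty proper vertex sets with the following properties. It contains all singletons, and each vertex lies in at most $\operatorname{polylog}(nU)$ of its members. For $d=1$ and every $\Delta\in\mathcal X_0$,*
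$$\|\Delta\|_*\le\rho_0\max_{S\in\mathcal S}|R_S\Delta|,\qquad \rho_0=\operatorname{polylog}(nU).$$

Laminarity gives $|\mathcal S|\le2n$. The same family works in every dimension.

**Lemma 4.** *Let $\rho=2\rho_0\sqrt{\log(3n)}$. For every $d$ and every $\Delta\in\mathcal X_0$, we have $\|\Delta\|_*\le\rho\max_{S\in\mathcal S}\|R_S\Delta\|$.*

**Proof.** Assume that the maximum equals one, and let $g$ be a standard Gaussian vector in $\mathbb R^d$. Theorem 3 gives

$$
\langle\Delta,X\rangle=\mathbb E\langle g^T\Delta,g^TX\rangle\le\rho_0\,\mathbb E\Big[\max_S|\langle g,R_S\Delta\rangle|\cdot p(g^TX)\Big].
$$

By Minkowski's inequality, $\mathbb E\,p(g^TX)^2\le p(X)^2$. Since $\mathbb E\exp(\langle g,R_S\Delta\rangle^2/4)\le\sqrt2$, Jensen's inequality gives $\mathbb E\max_S\langle g,R_S\Delta\rangle^2\le4\log(3n)$. Now apply the Cauchy–Schwarz inequality. ∎

## 4. Stability of Perfect Recovery

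### 4.1 The Recovery Guarantee of Sun, Toh and Yuan

Let $\mathcal V=\{I_1,\dots,I_K\}$ be a partition with $K\ge2$. Write $n_\alpha=|I_\alpha|$, and let $a^{(\alpha)}$ be the mean of the data in $I_\alpha$. For $i,j\in I_\alpha$, put

$$
w_i^{(\beta)}=\sum_{l\in I_\beta}w_{il},\qquad o_i=\sum_{\beta\ne\alpha}w_i^{(\beta)},\qquad \bar o_\alpha=\frac1{n_\alpha}\sum_{i\in I_\alpha}o_i,\qquad \mu_{ij}=\sum_{\beta\ne\alpha}\big|w_i^{(\beta)}-w_j^{(\beta)}\big| .
$$

**Theorem 5** (Sun, Toh and Yuan, 2018). *Suppose that the means $a^{(\alpha)}$ are distinct, and that $n_\alpha w_{ij}>\mu_{ij}$ for all $\alpha$ and all distinct $i,j\in I_\alpha$. Let*

$$
\gamma_{\min}=\max_\alpha\max_{i\ne j\in I_\alpha}\frac{\|a_i-a_j\|}{n_\alpha w_{ij}-\mu_{ij}},\qquad
\gamma_{\max}=\min_{\alpha\ne\beta}\frac{\|a^{(\alpha)}-a^{(\beta)}\|}{\bar o_\alpha+\bar o_\beta}.
$$

*Then (1) perfectly recovers $\mathcal V$ for every $\gamma\in[\gamma_{\min},\gamma_{\max})$.*

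### 4.2 Stable Partitions

Let $\mathcal V$ be the partition of $X^*=X^*(A)$, and let $\mathcal L$ be the space of matrices that are constant on each cluster. For a cut edge $f$, put $\ell_f=\|x_f^*\|$ and $u_f=x^*_f/\ell_f$. Define two quadratic forms on $\mathcal L$ by

$$
L(V)=\|V\|^2+\sum_{f\text{ cut}}\frac{c_f}{\ell_f}\|v_f\|^2,\qquad
H(V)=L(V)-\sum_{f\text{ cut}}\frac{c_f}{\ell_f}\langle u_f,v_f\rangle^2 .
$$

The form $H$ is the Hessian at $X^*$ of $F_A$ restricted to $\mathcal L$.

**Definition 6.** Let $\sigma>0$ and $\kappa\ge1$.

(a) $\mathcal V$ is *$(\varepsilon,\sigma)$-stable* if every $\varepsilon$-solution has partition $\mathcal V$ and satisfies $\|x_f\|\ge\sigma$ on all cut edges. It is *weakly $(\varepsilon,\sigma)$-stable* if this holds for every reweighted $\varepsilon$-solution.

(b) An $(\varepsilon,\sigma)$-stable partition is *$\kappa$-conditioned* if $L\le\kappa H$ and every $\varepsilon$-solution satisfies $\ell_f/\kappa\le\|x_f\|\le\kappa\ell_f$ on all cut edges.

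By compactness, weak stability for some $\sigma>0$ says exactly that the clusters do not change when the weights change by factors $1\pm\varepsilon$.

For fixed $w$ and $\gamma$, almost every $A$ satisfies (a) and (b) for some $\varepsilon,\sigma,\kappa$. The data with a given partition form a semialgebraic set, so the partition is locally constant outside a null set. The next theorem gives explicit parameters.

**Theorem 7.** *Assume the hypotheses of Theorem 5. Let $\theta\in(0,1)$ satisfy $\gamma_{\min}\le(1-\theta)\gamma$ and $\gamma\le(1-\theta)\gamma_{\max}$. Let $\chi\ge1$ satisfy*

$$
n_\alpha w_{ij}+o_i+o_j\le\chi\,(n_\alpha w_{ij}-\mu_{ij})\qquad\text{for all }\alpha\text{ and all distinct }i,j\in I_\alpha .
$$

*Then $\mathcal V$ is $(\varepsilon,\sigma)$-stable and $\kappa$-conditioned with*

$$
\varepsilon=\frac\theta{2\chi},\qquad\sigma=\frac\theta2\min_{\alpha\ne\beta}\|a^{(\alpha)}-a^{(\beta)}\|,\qquad\kappa=\frac4\theta .
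$$

**Proof.** We adapt the multipliers constructed by Sun, Toh and Yuan. Write $\Delta=\mathcal B^*E$ with $\|E_{ij}\|\le\varepsilon c_{ij}$. For $i\in I_\alpha$, let $q_i=\sum_{j\notin I_\alpha}E_{ij}$, so that $\|q_i\|\le\varepsilon\gamma o_i$.

Let $\bar X$ minimize $F_{A+\Delta}$ over $\mathcal L$, with value $\bar x^{(\alpha)}$ on $I_\alpha$. By optimality, there are subgradients $z^{\alpha\beta}=-z^{\beta\alpha}$ of $\|\cdot\|$ at $\bar x^{(\alpha)}-\bar x^{(\beta)}$ such that

$$
\bar x^{(\alpha)}=\frac1{n_\alpha}\sum_{i\in I_\alpha}b_i,\qquad b_i:=a_i+q_i-\gamma\sum_{\beta\ne\alpha}w_i^{(\beta)}z^{\alpha\beta}.
$$

Hence $\|\bar x^{(\alpha)}-a^{(\alpha)}\|\le(1+\varepsilon)\gamma\bar o_\alpha$. Put $D_{\alpha\beta}=\|a^{(\alpha)}-a^{(\beta)}\|$. Since $\gamma(\bar o_\alpha+\bar o_\beta)\le(1-\theta)D_{\alpha\beta}$,

$$
\tfrac\theta2D_{\alpha\beta}\le\|\bar x^{(\alpha)}-\bar x^{(\beta)}\|\le2D_{\alpha\beta}. \tag{3}
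$$

When $E=0$, the lower bound improves to $\theta D_{\alpha\beta}$.

Set $z_{ij}=c_{ij}z^{\alpha\beta}$ on edges from $I_\alpha$ to $I_\beta$, and $z_{ij}=E_{ij}+(b_i-b_j)/n_\alpha$ within $I_\alpha$. Summing over $j$ gives $\mathcal B^*Z=A+\Delta-\bar X$. On an inner edge,

$$
n_\alpha\|z_{ij}\|\le\varepsilon\gamma(n_\alpha w_{ij}+o_i+o_j)+(1-\theta)\gamma(n_\alpha w_{ij}-\mu_{ij})+\gamma\mu_{ij}\le n_\alpha c_{ij}.
$$

Lemma 1(a) now gives $\bar X=X^*(A+\Delta)$. Together with (3), this proves stability and the bound on the ratios of lengths.

Finally, $\ell_f\ge\theta\gamma\bar o_\alpha$ for every $f\in\partial I_\alpha$, and $c(\partial I_\alpha)=\gamma n_\alpha\bar o_\alpha$. Using $\|v_i-v_j\|^2\le2\|v_i\|^2+2\|v_j\|^2$, we obtain $L(V)\le(1+2/\theta)\|V\|^2\le\kappa H(V)$. ∎

For example, one may take $\chi=3$ if $o_i\le n_\alpha w_{ij}/4$ for all distinct $i,j$ in each cluster. The factor $\chi$ is large when a cluster has much more weight outside than inside. Stability itself does not require positive weights on all pairs within a cluster, as the example in Section 6.1 shows.

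## 5. A Nearly Linear Time Algorithm for Solving (1)

### 5.1 A Newton Step with Box Constraints

Let $\varphi(s)=\cosh\|s\|$. Its Hessian has eigenvalues $\cosh\|s\|$ and $\sinh\|s\|/\|s\|$, both of which lie between $\varphi(s)/(1+\|s\|)$ and $\varphi(s)$. Moreover, $\|\nabla\varphi\|\le\varphi$, so $\log\varphi$ is 1-Lipschitz. Taylor's formula with integral remainder gives

$$
\varphi(s+h)-\varphi(s)-\langle\nabla\varphi(s),h\rangle\le\varphi(s)\|h\|^2\qquad\text{if }\|h\|\le1, \tag{4}
$$

and, for $\Lambda\ge1$,

$$
\varphi(s+h)-\varphi(s)-\langle\nabla\varphi(s),h\rangle\ge\frac{\varphi(s)\|h\|^2}{22\Lambda^2}\qquad\text{if }\|s\|,\|s+h\|\le\Lambda. \tag{5}
$$

For (5), restrict the integral to $[0,1/(2\Lambda)]$, where the Hessian is at least $\varphi(s)/(2e\Lambda)$, and use $8e<22$.

Let $\mathcal M$ be a subspace of row vectors, and let $\mathcal M^d$ be the space of matrices whose $d$ rows lie in $\mathcal M$. Both of our algorithms minimize functions of the form

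$$
g(W)=\frac12\|WM-C\|^2+\tau\sum_{j=1}^J\varphi(s_j(W)),\qquad s_j(W)=Wr_j+b_j,\qquad W\in\mathcal M^d, \tag{6}
$$

with fixed matrices $M,C$, vectors $r_j,b_j$ and $\tau>0$. Gradients are taken within $\mathcal M^d$.

Let $d'$ be the least power of two with $d'\ge d$. Form $Q\in\mathbb R^{d'\times d}$ from $d$ columns of the orthogonal Hadamard matrix, each multiplied by an independent random sign. Then $Q^TQ=I$, and multiplying a vector by $Q$ or $Q^T$ costs $\tilde O(d)$. Define

$$
q(D)=\frac12\|DM\|^2+\tau\sum_j\varphi(s_j(W))\|Dr_j\|^2,\qquad
\mathcal K=\Big\{D\in\mathcal M^{d'}:\|Dr_j\|_\infty\le\tfrac1{\sqrt{d'}}\ \ \forall j\Big\}.
$$

A *Newton step with error $\zeta\ge0$* draws a fresh $Q$, finds $D\in\mathcal K$ with

$$
\langle Q\nabla g(W),D\rangle+q(D)\le\zeta+\inf_{D'\in\frac12\mathcal K}\big\{\langle Q\nabla g(W),D'\rangle+2q(D')\big\}, \tag{7}
$$

and returns $W^+=W+Q^TD$. An exact minimizer of the left side over $\mathcal K$ has error zero. This problem splits into $d'$ scalar problems, one for each row of $D$.

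**Lemma 8.** *Let $W^\circ$ minimize $g$. Suppose that $\|s_j(W)\|,\|s_j(W^\circ)\|\le\Lambda$ for all $j$, where $\Lambda\ge\log(8Jd)$. Then $g(W^+)\le g(W)+\zeta$, and*

$$
\mathbb E\,g(W^+)-g(W^\circ)\le\Big(1-\frac1{88\Lambda^2}\Big)\big(g(W)-g(W^\circ)\big)+\zeta .
$$

**Proof.** We have $\|Q^TDr_j\|\le\|Dr_j\|\le1$ and $q(Q^TD)\le q(D)$. By (4), $g(W^+)-g(W)$ is at most the left side of (7). Taking $D'=0$ proves the first claim.

Let $E=W^\circ-W$, $\theta=1/(44\Lambda^2)$ and $D'=\theta QE$. By (5),

$$
\langle Q\nabla g(W),D'\rangle+2q(D')=\theta\big(\langle\nabla g(W),E\rangle+2\theta q(E)\big)\le\theta\big(g(W^\circ)-g(W)\big).
$$

Each coordinate of $\sqrt{d'}\,QEr_j$ is a Rademacher sum with variance at most $4\Lambda^2$. By Hoeffding's inequality, all these coordinates are at most $22\Lambda^2$ in absolute value, except with probability at most $4Jd\,e^{-60\Lambda^2}\le1/2$. When they are, $D'\in\frac12\mathcal K$. The second claim follows. ∎

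### 5.2 The Algorithm and Its Subproblem

Fix the family $\mathcal S$ of Theorem 3. For a sufficiently large absolute constant $C_0$, put

$$
\eta=\frac\varepsilon{22\lambda\rho},\qquad t=\frac{\eta^2}{C_0\lambda},\qquad T=\Big\lceil\frac{8\lambda}t\Big\rceil .
$$

The algorithm maintains $X,Y\in\mathcal X_0$, a number $\tau>0$, and a vector $h_S\in\mathbb R^d$ for each $S\in\mathcal S$. The vector $h_S$ estimates the normalized dual flow out of $S$. Define

$$
s_S(X)=\frac{R_S(X-A)+h_S}\eta,\qquad\Psi(X)=\tau\sum_{S\in\mathcal S}\varphi(s_S(X)),\qquad g(X)=\frac12\|X-Y\|^2+\Psi(X).
$$

The function $g$ on $\mathcal X_0$ has the form (6). We use the convention $0/0=0$.

> **Algorithm 1.** Set $X=A$, $Y=0$, $\tau=1/(4n)$ and all $h_S=0$. Repeat the following steps $T$ times, then return $Y$.
>
> **Step 1.** Apply Newton steps with error zero to $g$, starting from $X$, until $\|\nabla g(X)\|^2\le\tau/4$. Set $V=Y-\nabla\Psi(X)$.
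>
> **Step 2.** For each $S\in\mathcal S$, draw one edge $\{i,j\}$ with $i\in S$ and $j\notin S$, with probability $c_{ij}/c(\partial S)$. Set $\xi_S=(v_i-v_j)/\|v_i-v_j\|$.
>
> **Step 3.** Update $Y\leftarrow(1-t)Y+tV$, $\ h_S\leftarrow(1-t)h_S+t\xi_S$ and $\tau\leftarrow(1-t)\tau$.

**Lemma 9.** *Each Newton step in Algorithm 1 can be computed exactly in $\tilde O(nd)$ operations.*

**Proof.** The vectors $s_S$ and the gradient are obtained by two passes over the tree formed by $\mathcal S$. Each scalar problem has the form

$$
\min\sum_{S\in\mathcal S}(a_Sf_S^2+b_Sf_S)\quad\text{subject to}\quad f_S=\sum_{i\in S}y_i,\quad|f_S|\le k_S,\quad\sum_iy_i=0,
$$

with $a_S,k_S>0$. Keep only the terms and bounds for members of $\mathcal S$ contained in $S$, and add $-\mu f_S$ to the objective. Let $P_S(\mu)$ be the optimal value of the variable $f_S$ in this problem.

For a singleton, $P_S(\mu)$ is $(\mu-b_S)/(2a_S)$ clipped to $[-k_S,k_S]$. Otherwise, let $G_S$ be the sum of the functions $P_{S'}$ over the children $S'$ of $S$. Then $P_S(\mu)$ is $G_S(\nu)$ clipped to the same interval, where

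$$\nu+2a_SG_S(\nu)+b_S=\mu.$$

By induction, $P_S$ is continuous, nondecreasing and piecewise linear, with $O(|S|)$ breakpoints. Since $\sum_S|S|=\tilde O(n)$, all these functions can be computed by sorting in $\tilde O(n)$ operations.

Now descend from the whole vertex set, whose total is zero. Given $f_S$, solve $G_S(\nu)=f_S$ and assign $P_{S'}(\nu)$ to each child $S'$. The children share the multiplier $\nu$, so this allocation is optimal. ∎

### 5.3 Convergence Results

For the analysis, define $Z^V\in\Omega$ by $z_e^V=c_ev_e/\|v_e\|$. Let $Z$ start at zero and be updated in Step 3 by

$$Z\leftarrow(1-t)Z+tZ^V .$$

Then $Z\in\Omega$ throughout. The algorithm does not need to form $Z$.

**Theorem 10.** *Given $\mathcal S$, the following holds with probability at least $1-\delta$. Algorithm 1 uses $\tilde O(m+nd/\varepsilon^2)$ operations, and at termination $\Delta=X-A+\mathcal B^*Z$ satisfies*

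$$
\|\Delta\|_*\le\varepsilon,\qquad\|Y-X^*(A+\Delta)\|\le\delta,\qquad\|X-Y\|\le\delta .
$$

*In particular, the output is within $\delta$ of an $\varepsilon$-solution. If $Z$ is formed explicitly, the cost is $\tilde O(md/\varepsilon^2)$.*

**Proof.** We use the potential

$$
\Phi=\frac12\|X-Y\|^2+\operatorname{gap}(Y,Z)+\Psi(X).
$$

Its three terms are nonnegative, and initially $\Phi\le1$. Let $e_S=h_S-R_S\mathcal B^*Z$ be the sampling error.

*(1) The sampling error stays small.* Given the state before Step 2, we have $\mathbb E\xi_S=R_S\mathcal B^*Z^V$. Hence the update of $e_S$ is

$$e_S\leftarrow(1-t)e_S+t(\xi_S-\mathbb E\xi_S).$$

At any fixed iteration, $e_S$ is therefore a sum of martingale differences with norms at most $2t(1-t)^j$, $j=0,1,\dots$. The squares of these bounds sum to at most $4t$.

If such squares sum to at most $b^2$, then the sum has norm at least $r$ with probability at most $2e^{-r^2/(2b^2)}$, in any dimension (Pinelis, 1994, Theorem 3.5). Thus

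$$\Pr(\|e_S\|>\eta/8)\le2e^{-C_0\lambda/512}.$$

We have $|\mathcal S|\,T\le C_0e^{O(\lambda)}$. So, for $C_0$ large enough, with probability at least $1-e^{-\lambda}$,

$$
\max_S\|e_S\|\le\eta/8 \tag{8}
$$

holds at every iteration, including termination.

*(2) The potential contracts.* Step 1 does not increase $g$, so it does not increase $\Phi$. Consider the state after Step 1, assume (8), and let $+$ denote values after Step 3. Put $G=\mathcal B^*(Z^V-Z)\in\mathcal X_0$.

Since $\|h_S\|\le1$, Step 3 changes $s_S$ by a vector $(t/\eta)(\xi_S-h_S)$ of norm at most $2t/\eta\le1$. Its mean is $(t/\eta)(R_SG-e_S)$. By (4), (8) and the identity $\nabla\Psi(X)=Y-V$,

$$
\mathbb E\,\Psi^+\le(1-t)\Big[\Psi+t\langle Y-V,G\rangle+\frac t8\Psi+\frac{4t^2}{\eta^2}\Psi\Big]. \tag{9}
$$

Next, $\operatorname{gap}(Y,Z^+)=\operatorname{gap}(Y,Z)-t\langle Y,G\rangle$. Because $p(V)=\langle Z^V,\mathcal BV\rangle$, we also have $\operatorname{gap}(V,Z^+)=(1-t)\langle V,G\rangle$. Convexity in the first argument gives

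$$
\operatorname{gap}(Y^+,Z^+)\le(1-t)\big[\operatorname{gap}(Y,Z)-t\langle Y-V,G\rangle\big]. \tag{10}
$$

Finally, $X-V=\nabla g(X)$ and $\tau\le\Psi$. The stopping rule of Step 1 therefore gives

$$
\tfrac12\|X-Y^+\|^2\le\tfrac{1-t}2\|X-Y\|^2+\tfrac t8\Psi. \tag{11}
$$

Add (9), (10) and (11). The terms containing $G$ cancel. Since $4t/\eta^2\le1/4$ and $\Psi\le\Phi$,

$$
\mathbb E\,\Phi^+\le(1-t/2)\,\Phi .
$$

Let $\Phi_k$ be the potential after $k$ iterations, and let $k^*$ be the first index at which (8) fails. Then $(1-t/2)^{-k}\Phi_k\mathbf 1_{\{k\le k^*\}}$ is a nonnegative supermartingale. By the maximal inequality and part (1), with probability at least $1-2e^{-\lambda}$, both (8) and

$$
\Phi_k\le e^{\lambda-tk/2} \tag{12}
$$

hold for all $k\le T$. In particular, $\Phi_T\le e^{-3\lambda}$.

*(3) The output is accurate.* Throughout the run, $\tau\ge e^{-\lambda}e^{-2tT}\ge e^{-19\lambda}$. Consequently,

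$$
g(X)\le e^\lambda\quad\Longrightarrow\quad\max_S\|s_S(X)\|\le21\lambda. \tag{13}
$$

Since $R_S\Delta=\eta s_S-e_S$, the bounds (8), (12) and (13) give $\|R_S\Delta\|\le22\lambda\eta=\varepsilon/\rho$. Lemma 4 yields $\|\Delta\|_*\le\varepsilon$. By Lemma 1(b),

$$\|Y-X^*(A+\Delta)\|^2\le2\Phi_T\le\delta^2,$$

and $\|X-Y\|^2\le2\Phi_T$ as well.

*(4) The cost.* Consider an execution of Step 1 that starts with $g(X)\le e^\lambda$. It remains in this sublevel set, so Lemma 8 applies with $\Lambda=21\lambda$. On the same set, the Hessian of $g$ is bounded by

$$\beta=1+e^\lambda nU^2/\eta^2=e^{O(\lambda)}.$$

Hence $\|\nabla g\|^2\le2\beta(g-\min g)$ there. By Lemma 8 and Markov's inequality, the stopping rule is met within $O(\lambda^3)$ Newton steps, except with probability $e^{-\lambda}/T$.

The lists $\partial S$ have total length $\tilde O(m)$ and are prepared for sampling once. By Lemma 9, each of the $T=\tilde O(\varepsilon^{-2})$ iterations then costs $\tilde O(nd)$, plus $O(md)$ if $Z$ is formed. The total failure probability is at most $3e^{-\lambda}\le\delta$. ∎

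The exponential penalty is what separates the two accuracies. Dividing $\tau$ by a large factor increases the bound on the residual only by $\eta$ times the logarithm of that factor. The complementarity gap can therefore decrease geometrically while the residual stays below $\varepsilon$.

### 5.4 Perturbing Only the Weights

A minimum-cost circulation with $m'$ arcs and integer data bounded by $N$ can be computed in $(m')^{1+o(1)}\log^2N$ time (Chen et al., 2022), and even deterministically (van den Brand et al., 2023). We use this in place of Lemma 9.

**Theorem 11.** *With probability at least $1-\delta$, a matrix within $\delta$ of a reweighted $\varepsilon$-solution can be computed using $\tilde O(d/\varepsilon^2)$ minimum-cost circulations with $\tilde O(m)$ arcs each. The total cost is $\tilde O(m^{1+o(1)}d/\varepsilon^2)$.*

**Proof.** Let $\Lambda_0=10\lambda/\varepsilon$, and consider the following instance of (6) on $\mathbb R^{d\times m}$:

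$$
g(Z)=\frac12\|A-\mathcal B^*Z\|^2+e^{-\Lambda_0}\sum_e\varphi(\Lambda_0z_e/c_e).
$$

We have $g(0)\le1$. On the set $\{g\le1\}$, every edge satisfies $\Lambda_0\|z_e\|/c_e\le\Lambda:=\Lambda_0+1$, and hence $\|z_e\|\le(1+\varepsilon)c_e$.

Let $Z^\circ$ minimize $g$, and put $X^\circ=A-\mathcal B^*Z^\circ$. By stationarity, $x_e^\circ$ is a nonnegative multiple of $z_e^\circ$, and

$$
c_e\|x_e^\circ\|=\Lambda_0e^{-\Lambda_0}\sinh(\Lambda_0\|z^\circ_e\|/c_e).
$$

Set $c_e'=\max\{\|z_e^\circ\|,(1-\varepsilon)c_e\}$, so that $|c_e'-c_e|\le\varepsilon c_e$. The term $c_e'\|x_e^\circ\|-\langle z_e^\circ,x_e^\circ\rangle$ vanishes if $\|z_e^\circ\|\ge(1-\varepsilon)c_e$. Otherwise it is at most $\Lambda_0e^{-10\lambda}$. These terms sum to at most $\delta^2/8$. By Lemma 1(b), $X^\circ$ is within $\delta/2$ of the minimizer for the weights $c_e'/\gamma$.

For every $Z$, we have $\frac12\|A-\mathcal B^*Z-X^\circ\|^2\le g(Z)-g(Z^\circ)$. It thus suffices to minimize $g$ to within $\delta^2/8$ and return $A-\mathcal B^*Z$. Start at $Z=0$ and take Newton steps with error $\zeta=\delta^3/(1500\Lambda^2)$, rejecting any step that increases $g$. By Lemma 8, the expected error after $O(\Lambda^2\lambda)$ steps is at most $\delta^3/8$. Markov's inequality gives the required accuracy.

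It remains to implement (7). Add a vertex joined to all others, to carry their net flows. Each scalar problem becomes a circulation problem with separable convex quadratic costs. Its coefficients and capacities are at most $e^{O(\lambda)}$, and its capacities are at least $e^{-O(\lambda)}$.

Let $\omega=e^{-C\lambda}$ for a large constant $C$. Round the capacities down to multiples of $\omega$, which retains $\frac12\mathcal K$. Replace each square $y^2$ by its piecewise linear interpolant at the points $0$ and $\pm2^k\omega$, $k\ge0$. The interpolant lies between $y^2$ and $2y^2+\omega^2$. Finally, round the slopes of the costs to multiples of $\omega$. After scaling, this is a linear minimum-cost circulation with $O(m\lambda)$ arcs and integer data at most $e^{O(\lambda)}$. Its solutions satisfy (7) with total error $\omega e^{O(\lambda)}\le\zeta$. ∎

A nearly linear algorithm for minimum-cost flow was recently announced (arXiv:2612.21496). Such an algorithm would remove the factor $m^{o(1)}$, but we do not rely on it.

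## 6. Exact Recovery and Certification

### 6.1 Recovering the Partition

**Theorem 12.** *Given any instance and parameters $\varepsilon,\sigma$, one can label the edges as fused or cut so that, with high probability, the cost is $\tilde O(m+nd/\varepsilon^2)$ and:*

- *every edge with $x_e=0$ in all $\varepsilon$-solutions is labelled fused;*
- *every edge with $\|x_e\|\ge\sigma$ in all $\varepsilon$-solutions is labelled cut.*

*In particular, an $(\varepsilon,\sigma)$-stable partition is recovered exactly. The same statements hold for reweighted $\varepsilon$-solutions and weakly stable partitions, at cost $\tilde O(m^{1+o(1)}d/\varepsilon^2)$.*

**Proof.** We may assume $\sigma\le1$. Obtain $Y$ from Theorem 10 or Theorem 11 with $\delta=\sigma/n^6$. Edges of the first kind have $\|y_e\|\le2\delta$, and edges of the second kind have $\|y_e\|\ge\sigma/2$.

Draw a standard Gaussian vector $g$, and label $e$ fused when $|\langle g,y_e\rangle|\le\sigma/n^3$. This takes $O(nd+m)$ operations. An edge of either kind is mislabelled with probability at most $2/n^3$. For the first kind this follows from Markov's inequality, and for the second from the bound on the Gaussian density. A union bound completes the proof. ∎

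The guarantee is edgewise, so a stable cluster is recovered even if other parts of the instance are unstable. Under the hypotheses of Theorem 7, the partition promised by Sun, Toh and Yuan is found in $\tilde O(m+nd\chi^2/\theta^2)$ operations.

A suitable value of $\gamma$ need not be known in advance.

**Corollary 13.** *Let $\gamma$ range over an interval on which $1/U\le\gamma w_e\le U$ for all $e$. With high probability, $\tilde O(m/\varepsilon+nd/\varepsilon^3)$ operations produce a list of $\tilde O(1/\varepsilon)$ partitions that contains every partition which is $(\varepsilon,\sigma)$-stable for some $\gamma$ in the interval.*

**Proof.** Take a geometric grid with ratio $1+\varepsilon/2$, starting at the left endpoint. At each grid point, run the procedure of Theorem 12 with parameter $\varepsilon/2$. One family $\mathcal S$ serves all runs. For the union bound, replace $n$ by $n$ times the number of grid points in the choice of $\delta$ and of the threshold.

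Let $X$ be an $\varepsilon/2$-solution at a grid point $\gamma'$, with $A+\Delta-X=\mathcal B^*Z$ as in Lemma 1(a). For $0\le s\le\varepsilon/2$, the multiplier $(1+s)Z$ shows that $X$ is the minimizer at $(1+s)\gamma'$ for the data $A+\Delta+s\mathcal B^*Z$. Thus $X$ is an $\varepsilon$-solution throughout the grid cell. ∎

**Remark.** Methods that work only along edges have no comparable guarantee. Before normalization, take $d=1$ and a path with an even number $n$ of vertices. Let the data be $0$ on the first half and $1$ on the second. Give the middle edge weight $1/4$ and the others weight $1$, and set $\gamma=n/2$.

The two halves form a stable partition with $\varepsilon=1/2$. Under any such perturbation, each centroid moves at most $3/8$ from its data value, and the inner multipliers are at most $3n/16+n/4<n/2$. The unperturbed minimizer equals $1/4$ on the first half.

Now start AMA, or SSNAL with unpreconditioned conjugate gradients, from $X=A$ and $Z=0$. These methods use $\mathcal B$, $\mathcal B^*$, linear combinations, and edgewise maps that fix zero. Each application of $\mathcal B^*$ extends the support of the iterates by at most one vertex. Reaching a small constant relative error therefore takes $\Omega(n)$ passes over the graph.

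### 6.2 Certifying the Partition and Computing the Centroids

The following test is valid for arbitrary weights and costs $O(md)$ operations.

**Lemma 14.** *Let $X$ have partition $\mathcal V$, and let $s,\theta\in(0,1]$. Suppose that $\|x_f\|\ge s$ and $z_f=c_fx_f/\|x_f\|$ on cut edges, and that $\|z_e\|\le(1-\theta)c_e$ on inner edges. If*

$$
r:=\|X-A+\mathcal B^*Z\|\le\frac{\theta s}{12mU^2},
$$

*then $X^*(A)$ has partition $\mathcal V$, and $\|X-X^*(A)\|\le r$.*

**Proof.** Let $\bar X$ minimize $F_A$ over $\mathcal L$. By Lemma 1(a), $X\in\mathcal L$ is the minimizer for the data $X+\mathcal B^*Z$. Nonexpansiveness gives $\|\bar X-X\|\le r$, so $\bar x_f\ne0$ on every cut edge.

Form $\bar Z$ from $Z$ by setting $\bar z_f=c_f\bar x_f/\|\bar x_f\|$ on cut edges. Then $\|\bar z_f-z_f\|\le4Ur/s$. By optimality over $\mathcal L$, the columns of $\bar X-A+\mathcal B^*\bar Z$ sum to zero on each cluster. Their norms sum to at most

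$$2\sqrt n\,r+8mUr/s\le12mUr/s\le\theta/U.$$

Cancel this residual by a flow on a spanning tree of each cluster. Each inner multiplier changes by at most $\theta/U\le\theta c_e$, so the result lies in $\Omega$. Lemma 1(a) gives $\bar X=X^*(A)$. ∎

**Theorem 15.** *There is a randomized algorithm with input $(A,w,\gamma,\delta)$ that, whenever it stops, returns the exact partition of $X^*(A)$ and a matrix $X$ with $\|X-X^*(A)\|\le\delta$. If that partition is $(\varepsilon,\sigma)$-stable and $\kappa$-conditioned, then with high probability the algorithm stops within*

$$
\tilde O\big(md\,(\varepsilon^{-2}+\kappa^5)\big)
$$

*operations.*

**Proof.** The algorithm stops only when Lemma 14 applies with $r\le\delta$, so its answer is always correct. Suppose first that $\varepsilon,\sigma,\kappa$ are known.

*(1) The partition.* Theorem 12 gives $\mathcal V$ and a matrix $Y$ with $\ell_f/(2\kappa)\le\|y_f\|\le2\kappa\ell_f$ on cut edges. The interval $J_f=[\|y_f\|/(2\kappa),\,2\kappa\|y_f\|]$ therefore satisfies

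$$\ell_f\in J_f\subseteq[\ell_f/(4\kappa^2),\,4\kappa^2\ell_f].$$

*(2) The centroids.* Define a convex function on $\mathcal L$ by

$$
G(X)=\frac12\|X-A\|^2+\sum_{f\text{ cut}}c_f\min_{s\in J_f}\Big(\frac{\|x_f\|^2}{2s}+\frac s2\Big).
$$

Let $V=X-X^*$. Optimality of $X^*$ gives $\langle X^*-A,V\rangle=-\sum_fc_f\langle u_f,v_f\rangle$. Hence

$$
G(X)-G(X^*)=\frac12\|V\|^2+\sum_fc_f\min_{s\in J_f}\frac{\|x_f-su_f\|^2}{2s}\ge\frac{H(V)}{8\kappa^2}\ge\frac{L(V)}{8\kappa^3}. \tag{14}
$$

The first inequality holds because $x_f-su_f$ and $v_f$ have the same component orthogonal to $u_f$.

The term of $G$ indexed by $f$ has a gradient in $x_f$ that is Lipschitz with constant $c_f/\min J_f$. So $G$ is 1-smooth with respect to the form

$$\tilde L(V)=\|V\|^2+\sum_f\frac{c_f\|v_f\|^2}{\min J_f}\le4\kappa^2L(V).$$

In centroid coordinates, $\tilde L$ consists of $d$ copies of a positive definite, symmetric, diagonally dominant matrix with $O(m)$ nonzero entries. By Spielman and Teng (2014), one can construct with high probability an operator $P$ with $\tilde L\le P\le2\tilde L$, such that the construction and each application of $P^{-1}$ cost $\tilde O(md)$.

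By (14), $P(V)\le64\kappa^5(G(X)-G(X^*))$. Compare the step $X^+=X-P^{-1}\nabla G(X)$ with the points $X-sV$ for $s\in[0,1]$. Smoothness and convexity give

$$
G(X^+)-G(X^*)\le\min_{s\in[0,1]}(1-s+32\kappa^5s^2)\,\big(G(X)-G(X^*)\big).
$$

The minimum equals $1-1/(128\kappa^5)$. Since $G(0)\le1+mU$, starting from zero we reach $\|X-X^*\|\le\delta_1$ in $O(\kappa^5\log(mU/\delta_1))$ steps. We take $\delta_1$ to be a sufficiently small inverse polynomial in $n,U,1/\varepsilon,1/\sigma$ and $1/\delta$.

*(3) The inner edges have slack.* Let $Z^{\rm cut}(X)$ equal $c_fx_f/\|x_f\|$ on cut edges and zero elsewhere, and put

$$B(X)=A-X-\mathcal B^*Z^{\rm cut}(X).$$

On $\mathcal L^\perp$, let $\|\cdot\|_{\rm in}$ be the dual norm defined using the inner edges only. By Lemma 1(a), $B^*:=B(X^*)$ lies in $\mathcal L^\perp$. We claim that $\beta^*:=\|B^*\|_{\rm in}\le1-\varepsilon$.

Assume $\beta^*>0$ and take $\Delta=(\varepsilon/\beta^*)B^*$, so that $\|\Delta\|_*\le\varepsilon$. By stability, $X^*(A+\Delta)\in\mathcal L$. The difference $F_{A+\Delta}-F_A$ is constant on $\mathcal L$, so $X^*(A+\Delta)=X^*$. Lemma 1(a) then gives $\|B^*+\Delta\|_{\rm in}\le1$, which is the claim.

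Let $B$ be the projection of $B(X)$ onto $\mathcal L^\perp$. Near $X^*$, the map $B(\cdot)$ is Lipschitz with constant $O(mU/\sigma)$. By (2) and the choice of $\delta_1$,

$$\|B\|_{\rm in}\le\beta:=1-3\varepsilon/4,\qquad \|B-B(X)\|=O(mU\delta_1/\sigma).$$

*(4) The inner multipliers.* On each cluster, run Algorithm 1 with data $B$, capacities $(1+\varepsilon/8)\beta c_e$ and parameter $\varepsilon/16$, forming its multiplier $Z'$ explicitly. Let $X'$ and $\Delta'$ be the corresponding quantities of Theorem 10.

We have $\|\Delta'\|_{\rm in}\le\varepsilon\beta/8$, so $\|B+\Delta'\|_{\rm in}\le(1+\varepsilon/8)\beta$. The perturbed minimizer is therefore zero, and $X'$ is within twice the chosen precision of zero. By (2), inverse polynomial precision ensures that $B-\mathcal B^*Z'=X'-\Delta'$ satisfies

$$\|B-\mathcal B^*Z'\|_{\rm in}\le\varepsilon\beta/4.$$

Replace $(B,\beta)$ by $(B-\mathcal B^*Z',\varepsilon\beta/4)$ and repeat, until the residual on the cluster has Frobenius norm at most $\delta_1$. This takes $\tilde O(1)$ rounds. The normalized capacities in every round, and their reciprocals, are polynomial in $n,U,1/\delta_1$. On each inner edge, the sum of the multipliers has norm at most

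$$
\frac{(1+\varepsilon/8)(1-3\varepsilon/4)}{1-\varepsilon/4}\,c_e\le(1-\varepsilon/4)\,c_e .
$$

The outcome on each cluster can be checked, so $O(\log n)$ attempts make all clusters succeed with high probability. The total cost is $\tilde O(md/\varepsilon^2)$. These multipliers, together with $Z^{\rm cut}(X)$, satisfy Lemma 14 with $\theta=\varepsilon/4$, $s=\min\{1,\sigma/2\}$ and $r\le\delta$.

*(5) Unknown parameters.* For $j=1,2,\dots$, try all choices of $1/\varepsilon$, $\kappa$ and $\log(1/\sigma)$ among the powers of two up to $2^j$, allowing $2^j$ operations for each trial. Stability and conditioning persist when $\varepsilon$ and $\sigma$ decrease and $\kappa$ increases. The search therefore adds only a polylogarithmic factor. ∎

Under the hypotheses of Theorem 7, the certified partition and the centroids cost $\tilde O\big(md(\chi^2\theta^{-2}+\theta^{-5})\big)$ operations, regardless of the number of clusters.

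## 7. Conclusion

For arbitrary weights, the convex clustering model can be solved in nearly linear time up to a small perturbation of its input. When the clusters do not depend on that perturbation, they are recovered exactly. When they are also well conditioned, the answer comes with a certificate. The conditions that guarantee perfect recovery thus also guarantee fast computation.

These are worst-case bounds on real-number operations. The logarithmic factors are large, and we make no claim that the algorithms outperform SSNAL in practice. It would be useful to reduce the dependence on $\varepsilon$, and to determine whether the cut family of Theorem 3 can serve as a practical preconditioner for semismooth Newton methods.

## References

- N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 2009.
- Y. Bilu and N. Linial. Are stable instances easy? *Combin. Probab. Comput.*, 2012.
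- J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.
- L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
- L. Chen and M. Ye. High-accuracy multicommodity flows via iterative refinement. *ICALP*, 2024.
- E. C. Chi and K. Lange. Splitting methods for convex clustering. *J. Comput. Graph. Statist.*, 2015.
- H. H. Chin, A. Mądry, G. L. Miller and R. Peng. Runtime guarantees for regression problems. *ITCS*, 2013.
- M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS*, 2017.
- D. Davis and D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv preprint, 2018.
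- T. D. Hocking, A. Joulin, F. Bach and J.-P. Vert. Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML*, 2011.
- T. Jiang and S. Vavasis. Certifying clusters from sum-of-norms clustering. arXiv:2006.11355, 2020.
- J. A. Kelner, Y. T. Lee, L. Orecchia and A. Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. *SODA*, 2014.
- V. Kolmogorov, T. Pock and M. Rolínek. Total variation on a tree. *SIAM J. Imaging Sci.*, 2016.
- R. Kyng and P. Zhang. Hardness results for structured linear systems. *FOCS*, 2017.
- J. Li, D. Nanongkai, D. Panigrahi and T. Saranurak. Near-linear time approximations for cut problems via fair cuts. *SODA*, 2023.
- J. Li, S. Rao and D. Wang. Congestion-approximators from the bottom up. *SODA*, 2025.
- F. Lindsten, H. Ohlsson and L. Ljung. Clustering using sum-of-norms regularization. *IEEE Statistical Signal Processing Workshop*, 2011.
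- *Maximum flow and minimum-cost flow in near-linear time.* arXiv:2612.21496, 2026.
- Y. Nesterov. Excessive gap technique in nonsmooth convex minimization. *SIAM J. Optim.*, 2005.
- A. Panahi, D. Dubhashi, F. D. Johansson and C. Bhattacharyya. Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery. *ICML*, 2017.
- K. Pelckmans, J. De Brabanter, J. Suykens and B. De Moor. Convex clustering shrinkage. *PASCAL Workshop on Statistics and Optimization of Clustering*, 2005.
- R. Peng. Approximate undirected maximum flows in $O(m\operatorname{polylog}(n))$ time. *SODA*, 2016.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- H. Räcke, C. Shah and H. Täubig. Computing cut-based hierarchical decompositions in almost linear time. *SODA*, 2014.
- J. Sherman. Nearly maximum flows in nearly linear time. *FOCS*, 2013.
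- J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.
- D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.
- D. Sun, K.-C. Toh and Y. Yuan. Convex clustering: model, theoretical guarantee and efficient algorithm. arXiv:1810.02677, 2018; *J. Mach. Learn. Res.*, 2021.
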